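# Private Wasserstein Barycenters Without a Central Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein barycenter averages $k$ distributions, so it should become easier to release privately as $k$ grows. We determine how large $k$ must be, and find that the answer depends drastically on who is trusted. For point clouds of arbitrary size in a ball of $\mathbb R^d$, small constant error under pure differential privacy takes $\Theta(d)$ distributions with a central curator, $2^{\Theta(d)}$ with one curator per distribution, and $2^{2^{\Theta(d)}}$ in the local model. The last bound has a sharp threshold: for the cost $W_p^p$ it holds at every approximation ratio below $\max\{2,2^{p-1}\}$, and falls to $2^{\Theta(d)}$ at that ratio. The exponential and doubly exponential lower bounds allow unlimited interaction and approximate privacy, and the exponential one extends to the robust shuffle model.

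## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) can be enforced by a curator who sees all the data, by institutions that each see a part of it, or by the individuals themselves. The choice is usually dictated by who may be trusted, so it matters what each option costs.

The Wasserstein barycenter (Agueh and Carlier, 2011) of $k$ probability measures, called marginals, minimizes the average transport cost to them. Gu et al. (2025) began its study under DP. In their setting each marginal consists of $n$ points in $\mathbb R^d$, one per individual, and might be the dataset of a country. Their motivation is that one barycenter of many countries should be cheaper to privatize than a synthetic dataset for each.

Their general-purpose algorithm does not show this gain. It privatizes the marginals separately, and its additive error $\tilde O((\varepsilon n)^{-1/d})$ does not decrease with $k$ and is vacuous for $d\gtrsim\log n$. They also leave open the local and shuffle models. These issues are linked, because national datasets can rarely be handed to one curator. We therefore ask:

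*How many marginals does it take to escape the curse of dimensionality, and how does the answer depend on who is trusted?*

**Contributions.** Let $z_p:=\max\{2,2^{p-1}\}$. With a central curator, a short argument shows that $\Theta(d)$ marginals are necessary and sufficient to handle every $n$. Our main results, collected in Theorem 3.1, concern the other models.

- With one curator per marginal, the number of marginals needed for approximation ratio $z$ is $\exp(\Theta(d/z^{2/p}+\log d))$; see Corollary 4.4. Hence no method that privatizes marginals separately escapes the curse, even with interaction. The lower bound also holds for robust shuffling.
- In the local model, every ratio below $z_p$ requires $k\ge\exp(\Omega(n^{1/3}))$ once $d\ge\log n$; see Theorem 5.1. The worst case over $n$ is $2^{2^{\Theta(d)}}$ marginals below the ratio $z_p$ and $2^{\Theta(d)}$ from $z_p$ on.
- The same threshold appears in fixed dimension $d\ge\max\{2,p\}$. For $1<z<z_p$ and $k\le\mathrm{poly}(n)$, the optimal local additive error is $\tilde\Theta(n^{-p/(2d)})$, as for a single marginal. For $z>z_p$ it is $\tilde O((nk)^{-p/(2d)})$; see Theorem 5.3.

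## 2 Preliminaries

**Notation.** The norm on points is Euclidean, $B_x(\varrho)$ is a closed ball, and $B:=B_0(1/2)$. We write $\mathcal P(B)$ for the probability measures on $B$, $\mathrm{TV}$ for total variation distance, and $\psi_\sharp\mu$ for a pushforward. Logarithms are natural. Throughout, $p\ge1$ and $0<\varepsilon\le1$.

**Definition 1 (DP).** Two laws $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if changing one input point yields $(\varepsilon,\delta)$-indistinguishable output laws. We omit $\delta$ when it is zero.

**Definition 2 (Wasserstein distance).** $W_p^p(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^p$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

Appendix A discusses related work, and Appendix B collects the standard facts that we use.

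## 3 Problem statement

Individual $(i,j)\in[k]\times[n]$ holds a point $x_{ij}\in B$, and the indices are public. Put

$$\mu_i:=\frac1n\sum_j\delta_{x_{ij}},\qquad \bar\mu:=\frac1k\sum_i\mu_i,\qquad \mathrm{cost}(\nu):=\frac1k\sum_iW_p^p(\mu_i,\nu),$$

and $\mathsf{OPT}:=\min_\nu\mathrm{cost}(\nu)$. Projection onto $B$ does not increase the cost, so we take all outputs in $\mathcal P(B)$.

**Definition 3 (Accuracy).** An algorithm is $(z,t)$-accurate if its output satisfies $\mathbb E\,\mathrm{cost}(\nu)\le z\cdot\mathsf{OPT}+t$ on every dataset.

Costs are at most $1$, so a guarantee that holds with probability $1-\xi$ gives one in expectation with $t+\xi$. The constant output $\delta_0$ achieves $t=2^{-p}$.

**Definition 4 (Trust models).** The points are divided among parties, who take turns writing on a public board and may use public and private coins. The board and the public coins determine the next speaker and the output. The protocol is $(\varepsilon,\delta)$-private if, for every value of the public coins, each party's interaction with an arbitrary adversary is $(\varepsilon,\delta)$-DP in that party's points. There is one party in the *central* model, one per marginal in the *silo* model, and one per point in the *local* model.

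In the *robust shuffle* model, each individual sends one multiset of messages, computed from her point, her index and the coins. The output is computed from the union of these multisets. For every value of the public coins and every set of at least $nk/2$ individuals, the union of their messages must be $(\varepsilon,\delta)$-DP.

The number of rounds and the message alphabets are finite but otherwise unrestricted. Our protocols with Laplace noise meet this convention after clipping and rounding, at arbitrarily small cost. Local protocols are silo protocols, and one-round local protocols are robust shuffle protocols. The coreset algorithm of Gu et al. (2025) is a one-round silo protocol.

For each model, let $k^*$ be the least $k$ such that an $\varepsilon$-private $(z,t)$-accurate protocol exists for every $n$.

**Theorem 3.1.** *Fix $p,\varepsilon$, a ratio $z\ge1$, and a sufficiently small $t>0$, depending on $p$ and $z$. As $d\to\infty$, the value of $k^*$ is as follows.*

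| Model | $1\le z<z_p$ | $z\ge z_p$ |
|---|---|---|
| Central | $\Theta(d)$ | $\Theta(d)$ |
| Silo | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |
| Robust shuffle | at least $2^{\Omega(d)}$ | $2^{\Theta(d)}$ |
| Local | $2^{2^{\Theta(d)}}$ | $2^{\Theta(d)}$ |

The lower bounds in the last three rows are Theorem 4.1 with $n=\lfloor e^{d/C}\rfloor$ and Theorem 5.1 with $n=\lfloor e^d\rfloor$. The upper bounds are Theorems 4.3 and 5.2. The first row is the following baseline, proved in Appendix C.1.

**Proposition 3.2.** *Fix $p$ and $0<t<2^{-p}$. For large $d$, the central model has $k^*=\Theta(d/\varepsilon)$.*

Gu et al. restrict barycenters to $m\le n$ equally weighted atoms. Theorems 4.1 and 5.1 remain true when $\mathsf{OPT}$ is restricted in this way with $m=n$, even if the output is unrestricted.

## 4 One curator per marginal

**Theorem 4.1.** *Fix $p$ and $t<2^{-p}$. There are $c,C>0$ such that the following holds for all $z\ge1$, $d\ge C\log n$ and $\delta\le1/(nk)$. Every $(\varepsilon,\delta)$-private $(z,t)$-accurate silo or robust shuffle protocol has*
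$$k\ge c\,n^{c/z^{2/p}}.$$

The hard instance has almost $n$ hidden centers on a cube. Each marginal contains one noisy copy of each center, together with a few random decoys. A good barycenter must locate the centers. The decoys hide the low Fourier frequencies of a copy, privacy bounds its high frequencies, and the noise then damps them. The next lemma makes this precise, and Appendix C.2 completes the proof.

Let $\mathcal C:=\{\pm1/(2\sqrt d)\}^d$. Densities and norms of functions on $\mathcal C$ refer to the uniform measure. A *$\rho$-copy* of $v\in\mathcal C$ flips each sign independently with probability $\rho\le1/2$. Let $Tg(v)$ be the mean of $g$ at a $\rho$-copy of $v$. The characters satisfy $T\chi_S=(1-2\rho)^{|S|}\chi_S$.

**Lemma 4.2.** *Let $X_1,\dots,X_s$ be independent and uniform on $\mathcal C$, and let $V$ be a $(1,\delta)$-DP function of them. Let $g_V$ be the average over $j$ of the conditional density of $X_j$ given $V$. If $D$ is the number of sets $S\subseteq[d]$ with $|S|\le\ell$, then*
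$$\mathbb E\|Tg_V-1\|_1\le\Delta:=\sqrt{D/s}+e^{1-2\rho\ell}+(1+\sqrt D)\delta.$$

*Proof.* For $S\neq\emptyset$ we have $\hat g_V(S)=\mathbb E[\frac1s\sum_j\chi_S(X_j)\mid V]$, so $\mathbb E\,\hat g_V(S)^2\le1/s$. The part of $Tg_V-1$ of degree at most $\ell$ therefore has expected norm at most $\sqrt{D/s}$.

Write $g_V=g'+g''$ with $g'=\min\{g_V,e\}$. Resampling $X_j$ before computing $V$ shows that the joint law of $(X_j,V)$ is $(1,\delta)$-indistinguishable from the product of its marginals. The density of the former with respect to the latter is the conditional density of $X_j$ given $V$. By convexity of $(\cdot-e)_+$, it follows that $\mathbb E\|g''\|_1\le\delta$.

The part of $Tg'$ of degree above $\ell$ has $L^2$ norm at most $e(1-2\rho)^\ell$. Every Fourier coefficient of $g''$ is at most $\|g''\|_1$ in absolute value. So the part of $Tg''$ of degree above $\ell$, which is $Tg''$ minus its low-degree part, has $L^1$ norm at most $(1+\sqrt D)\|g''\|_1$. ∎

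The dependence on $z$ in Theorem 4.1 is optimal. In all upper bounds, $\alpha>0$ is a small constant depending on $p$ and $t$, and $\mathcal N\subset B$ is an $\alpha$-net of size $M\le(1+1/\alpha)^d$. Let $\varphi_x$ be the Gaussian density with mean $x$ and covariance $(\alpha^2/d)I$.

> **Algorithm 1: PooledThresholdBarycenter**
>
> 1. With public coins, draw a unit-rate Poisson process of pairs $(w,u)\in\mathbb R^d\times(0,\infty)$.
> 2. For $x\in B$, take the pair with the least *score* $u/\varphi_x(w)$. Project its $w$ onto $B$, round to $\mathcal N$, and call the result $\Psi(x)$.
> 3. Silo $i$ publishes the counts of $(\Psi(x_{ij}))_j$ on $\mathcal N$, adding independent Laplace noise of scale $2/\varepsilon$ to each count.
> 4. Let $\tilde q$ be the sum of the published vectors divided by $nk$. Put $\lambda:=C_0\sqrt{\log(2M/\alpha)/k}\,/(\varepsilon n)$, with $C_0$ a large absolute constant.
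> 5. Return $(\tilde q-\lambda)_+$, placing the missing mass at the origin. If its mass exceeds $1$, return $\delta_0$.

**Theorem 4.3.** *Fix $p,\varepsilon$ and $t>0$. For some constant $C$:*

1. *if $k\ge2^{Cd}$, there is an $\varepsilon$-private $(1,t)$-accurate silo protocol;*
2. *if $z\ge2z_p$ and $k\ge Cd\exp(Cd/z^{2/p})$, Algorithm 1 is $\varepsilon$-private and $(z,t)$-accurate.*

The proof is in Appendix C.3. Together with Theorem 4.1 and Proposition 3.2, it gives the whole tradeoff.

**Corollary 4.4.** *Fix $p,\varepsilon$ and $0<t<2^{-p}$. In the silo model, for large $d$ and uniformly in $z\ge1$,*
$$\log k^*=\Theta\big(d/z^{2/p}+\log d\big).$$
*Thus polynomially many marginals suffice if and only if $z=\Omega((d/\log d)^{p/2})$.*

## 5 No curator

The mixture $\bar\mu$ is a $z_p$-approximate barycenter (Lemma B.2), and all $nk$ individuals can help to estimate it. We show that a local protocol needs exponentially many marginals, in a power of $n$, to beat this ratio.

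**Theorem 5.1.** *Fix $p$ and $1\le z<z_p$. There are $c,t_0>0$ such that the following holds for large $n$, all $d\ge\log n$ and all $\delta\le c/(nk)$. Every $(\varepsilon,\delta)$-private $(z,t_0)$-accurate local protocol has*
$$k\ge\exp(c\,n^{1/3}).$$

**Theorem 5.2.** *Fix $p,\varepsilon$ and $t>0$. For some constant $C$ and every $n$, there is a one-round $\varepsilon$-private local protocol that is $(z_p,t)$-accurate if $k\ge2^{Cd}$, and one that is $(1,t)$-accurate if $k\ge2^{2^{Cd}}$.*

The next theorem includes $W_2^2$ in the plane, the setting of the census experiments of Gu et al.

**Theorem 5.3.** *Fix $d\ge2$, $p\le d$, $\varepsilon$ and $z$, and let $n$ be large.*

1. *Suppose $1\le z<z_p$, $k\le\exp(n^{1/20})$ and $\delta\le1/(n^2k)$. Every $(\varepsilon,\delta)$-private $(z,t)$-accurate local protocol has $t=\Omega(n^{-p/(2d)}/\log^2(nk))$.*
2. *One-round $\varepsilon$-private local protocols achieve $t=O(n^{-p/(2d)}\log^2n)$ if $z>1$, and $t=O((nk)^{-p/(2d)}\log^2(nk))$ if $z>z_p$.*

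The lower bounds rest on two lemmas. The first says that a local protocol depends very smoothly on the distribution underlying any one marginal, however much it interacts.

**Lemma 5.4.** *Fix a $(1,\delta)$-private local protocol, an output event, and the points of all marginals but one. Let $\mathrm{TV}(\pi_0,\pi_1)\le\gamma\le1$. Let $A(u)$ be the probability of the event when the remaining $n$ points are i.i.d. from $(1-u)\pi_0+u\pi_1$. Then:*

1. *$|A(1)-A(0)|=O(\sqrt n\,\gamma+n\gamma\delta)$.*
2. *If $r\ge1$ is an integer and $\gamma\le\frac1{40}\sqrt{r/n}$, some polynomial $q$ of degree at most $r$ satisfies $|A-q|\le e^{-r}+n\gamma\delta$ on $[0,1]$ and $|A'(0)-q'(0)|\le2n^2\gamma\delta$.*

*Proof.* Both conclusions survive averaging, so fix the public coins. Write $\pi_b=(1-\gamma)\omega+\gamma\omega_b$ for probability measures $\omega,\omega_0,\omega_1$. Let $P_\pi$ be the law of the interaction between an adversary and one individual whose point is drawn from $\pi$. By privacy,
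$$P_{\pi_b}(E)\le P_{\pi_{1-b}}(E)+\gamma P_{\omega_b}(E)\le(1+e\gamma)P_{\pi_{1-b}}(E)+\gamma\delta .$$
So her two behaviors are $(3\gamma,\gamma\delta)$-indistinguishable, and Theorem B.4 decomposes them.

Give individual $j$ her own mixing parameter $u_j$. Let $\tilde A$ be the probability of the event when each individual always uses the randomized-response branch of the decomposition. Both $A$ and $\tilde A$ are affine in each $u_j$, and they differ by at most $n\gamma\delta$ on $[0,1]^n$. Hence each partial derivative of $A-\tilde A$ at $0$ is at most $2n\gamma\delta$ in absolute value. On the diagonal $u_j=u$ this gives $|A'(0)-\tilde A'(0)|\le2n^2\gamma\delta$.

The experiment defining $\tilde A$ post-processes $n$ independent bits of mean $q_0+u(1-2q_0)$, where $q_0=1/(1+e^{3\gamma})$. Changing measure to $u=0$,
$$\tilde A(u)=\mathbb E\Big[f\prod_j(1+uU_j)\Big],\qquad 0\le f\le1.$$
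Here the $U_j$ are independent and centered, with variance $4\sinh^2(3\gamma/2)\le20\gamma^2$. By Cauchy–Schwarz, for all complex $u$,
$$|\tilde A(u)-\tilde A(0)|^2\le\exp(20n\gamma^2|u|^2)-1.$$
This proves part 1, which is trivial if $\sqrt n\gamma>1$. In part 2 it gives $|\tilde A(u)-\tilde A(0)|\le e^r$ on $|u|=e^2$. By Cauchy's estimate, the Taylor coefficient of order $j\ge1$ is at most $e^{r-2j}$ in absolute value. Take $q$ to be the Taylor polynomial of $\tilde A$ of degree $r$. ∎

The second lemma says that a measure of tiny mass can imitate the nonlinear part of every low-degree polynomial.

**Lemma 5.5.** *Let $r\ge1$, $0<\tau<1$ and $R=12r^2/\tau$. There is a signed measure $\sigma$ on $[0,R]$ with $\int(1+s)\,d|\sigma|\le\tau$ such that every polynomial $q$ of degree at most $r$ satisfies*
$$\int q\,d\sigma=q(1)-q(0)-q'(0).$$

*Proof.* By the Hahn–Banach and Riesz representation theorems, it suffices to bound the right side by $\tau$ when $|q(s)|\le1+s$ on $[0,R]$. Write $q(s)=q(0)+sf(s)$ and $F=\max_{[0,R]}|f|$. Then $|f|\le3$ on $[1,R]$. Markov's polynomial inequality gives $|f'|\le2r^2F/R$ on $[0,R]$. So $F\le3+F/2$, that is, $F\le6$. Finally,
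$$|q(1)-q(0)-q'(0)|=|f(1)-f(0)|\le12r^2/R=\tau.\qquad∎$$

*Proof of Theorem 5.1 (sketch).* Consider two nearby sites. Either every marginal divides its mass between them in the same proportion, or each marginal chooses one site at random. The expected mixture is the same in both cases but the barycenter differs, and not knowing the case costs a factor approaching $z_p$. We use $\Theta(n)$ independent pairs of this kind.

Second moments would distinguish the two cases. Lemma 5.5 equalizes the first $r$ moments at negligible transport cost, using rare marginals that put $O(r^2)$ times the usual mass on the pair. By Lemma 5.4, each marginal then contributes only about $e^{-r}$ to the distinguishing probability, provided $r^2/n\lesssim\sqrt{r/n}$. This allows $r\asymp n^{1/3}$.

The full proofs of the lower bounds are in Appendix C.4, and those of the upper bounds are in Appendix C.5.

## 6 Conclusion

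Averaging over many marginals removes the curse of dimensionality for private barycenters, but the number required gains one exponential when each marginal has its own curator and another when there is no curator.

Several questions remain. Our upper bounds concern the amount of data, and their running times are at least exponential in $d$. We do not know whether the exponent $1/3$ in Theorem 5.1 is optimal. For robust shuffling and for one-round silo protocols, our bounds below the ratio $z_p$ leave a gap between exponential and doubly exponential. Finally, our lower bounds concern information-theoretic privacy and do not exclude a cryptographic simulation of the curator.

## A Related work

The closest work is Gu et al. (2025). Besides their coreset algorithm, they propose central output perturbation for barycenters with few atoms or for clustered inputs. They prove no accuracy lower bounds. Private release of a single measure is studied by Boedihardjo et al. (2024), He et al. (2023) and, in terms of intrinsic dimension, He (2026). For $k$-means, Chang et al. (2021) show that local protocols nearly attain the non-private approximation ratio, in contrast with the threshold found here. Simple 2-approximate barycenters are known (Borgwardt, 2022; von Lindheim, 2023), as is the moment inequality behind $z_p$ (see Naor and Oleszkiewicz, 2020).

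The silo model is the inter-silo record-level privacy of Lowy and Razaviyayn (2023), and its two-party case goes back to McGregor et al. (2010). Exponential separations from the central model are known for parity learning and selection in the local and robust shuffle models (Kasiviswanathan et al., 2008; Cheu and Ullman, 2021). Joseph et al. (2019) show that full interaction adds power to local protocols. Robust shuffling is due to Balcer et al. (2021), and our hybrid argument for it follows Cheu and Ullman. We do not treat non-robust shuffling, which supports general secure computation (Bitansky et al., 2025).

Several of our tools are borrowed. Moment matching with rare large masses is a standard technique in property estimation (Wu and Yang, 2019). Moment matching is applied to local privacy by Dagan and Feldman (2020), Chen et al. (2021) and Issartel (2026). The reduction of interactive mechanisms to randomized response is due to Vadhan and Wang (2021) and Lyu (2022). Noisy cubes are the usual hard instances for locality-sensitive hashing (O'Donnell et al., 2014). Algorithm 1 combines the search for heavy hash cells in private clustering (Nissim and Stemmer, 2018) with the Poisson representation of Li and El Gamal (2018) and a list argument in the style of Li and Anantharam (2021). Proposition 3.2 adapts the small-database method of Blum et al. (2008).

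## B Additional preliminaries and lemmata

**Lemma B.1.** *On $\mathcal P(B)$, the function $W_p^p$ is convex in each argument, and*
$$|W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le\min\{pW_1(\mu,\mu'),\ \mathrm{TV}(\mu,\mu')\}.$$

*Proof.* Convexity follows by mixing couplings. For the inequality, glue an optimal coupling with $\nu$ to a $W_1$-optimal or a maximal coupling of $\mu$ and $\mu'$. Then use that $s^p$ is $p$-Lipschitz on $[0,1]$ with values in $[0,1]$. ∎

The empirical measure of $m$ samples from a law on $s$ points has expected TV error at most $\frac12\sqrt{s/m}$. We also use the convexity inequality
$$(x+y)^p\le\lambda^{1-p}x^p+(1-\lambda)^{1-p}y^p\qquad(x,y\ge0,\ 0<\lambda<1).\tag{1}$$

**Lemma B.2.** $\mathrm{cost}(\bar\mu)\le\frac1k\sum_i\mathrm{cost}(\mu_i)\le z_p\mathsf{OPT}$.

*Proof.* The first inequality is convexity. For the second, we first show that i.i.d. vectors satisfy $\mathbb E\|X-X'\|^p\le z_p\mathbb E\|X\|^p$.

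If $p\le2$, Schoenberg's embedding gives $\|x-x'\|^p=\|\Phi(x)-\Phi(x')\|^2$ in a Hilbert space, with $\Phi(0)=0$. The left side is then twice the variance of $\Phi(X)$. If $p\ge2$, the operator $X\mapsto X-X'$ has norm at most $\sqrt2$ on vector-valued $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin, its norm on $L^p$ is at most $2^{1-1/p}$.

Now draw $Y$ from an optimal barycenter and couple each $X_i\sim\mu_i$ optimally to $Y$. Conditionally on these variables, apply the inequality to $X_I-Y$ with $I$ uniform in $[k]$. ∎

**Lemma B.3.** *Let $\varrho<1/2$ and $\kappa=1/2-2\varrho^2$. If $v$ is uniform on $\mathcal C$, then $\Pr[\|v-y\|\le\varrho]\le e^{-\kappa d}$ for every $y$.*

*Proof.* The event forces $y\ne0$ and
$$2\langle v,y\rangle\ge1/4-\varrho^2+\|y\|^2\ge2\|y\|\sqrt{1/4-\varrho^2}.$$
Apply Hoeffding's inequality. ∎

**Theorem B.4** (Lyu, 2022, Theorem 3). *Let $\mathcal M^0,\mathcal M^1$ be finite interactive systems whose transcripts with every adversary are $(\varepsilon',\delta')$-indistinguishable. There are systems $\mathcal E^0,\mathcal E^1,\mathcal R^0,\mathcal R^1$ such that, against every adversary, $\mathcal M^b$ behaves as the mixture*
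$$\delta'\mathcal E^b+(1-\delta')\Big(\frac{e^{\varepsilon'}}{1+e^{\varepsilon'}}\mathcal R^b+\frac1{1+e^{\varepsilon'}}\mathcal R^{1-b}\Big).$$

We call the term in large parentheses the randomized-response branch.

**Lemma B.5** (Weed and Bach, 2019, Proposition 1). *Let $\mathcal Q_j$ be the partition of $[-\frac12,\frac12]^d$ into dyadic cubes of side $2^{-j}$. For probability measures on this cube and every $J$,*
$$W_p^p(\mu,\nu)\lesssim_{p,d}2^{-Jp}+\sum_{j=1}^J2^{-jp}\sum_{Q\in\mathcal Q_j}|\mu(Q)-\nu(Q)|.$$

## C Deferred proofs

### C.1 Proof of Proposition 3.2

*(Upper bound)* Draw $m=\lceil n/\alpha^2\rceil$ independent points from an optimal barycenter. For each $i$, pair them with samples of $\mu_i$ through an optimal coupling. These samples have expected TV error at most $\alpha$. By Lemma B.1, after rounding, some uniform measure on an $m$-tuple from $\mathcal N$ has cost at most $\mathsf{OPT}+(p+1)\alpha$.

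By the same lemma, the cost has sensitivity $1/(nk)$. The exponential mechanism (McSherry and Talwar, 2007) over $\mathcal N^m$ loses at most $2m\log M/(\varepsilon nk)=O_\alpha(d/(\varepsilon k))$ in expectation.

*(Lower bound)* Choose $\varrho<1/2$ with $\varrho^p>t$. Let $n=1$ and let all points equal a uniform $v\in\mathcal C$, so that $\mathsf{OPT}=0$. Group privacy relative to the all-zero dataset and Lemma B.3 give $\mathbb E\,\nu(B_v(\varrho))\le e^{\varepsilon k-\kappa d}$. Hence $t\ge\varrho^p(1-e^{\varepsilon k-\kappa d})$, and $\varepsilon k\ge\kappa d-O(1)$. ∎

### C.2 Proof of Theorem 4.1

Choose $\varrho<1/2$ with $\varrho^p>t$, and put $C=2/\kappa$. Placing the data in a subspace and projecting the output, we may assume $d=\lceil C\log n\rceil$. Then $ne^{-\kappa d}\le1/n$.

Let $\rho=c_1z^{-2/p}$ for a small constant $c_1$, and $s=\lceil\sqrt n\rceil$. We may assume that $n$ is large and $\rho d\ge1$, since otherwise the claimed bound is at most $1$ for small $c$. In particular, $z\le d^{p/2}$.

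**The instance.** Draw $n-s+1$ independent uniform centers from $\mathcal C$. Independently for each marginal, take one $\rho$-copy of each center and $s-1$ uniform decoys, in uniformly random order.

The squared distance from a copy to its center has law $\mathrm{Bin}(d,\rho)/d$. As $\rho d\ge1$, its moment of order $p/2$ is $O_p(\rho^{p/2})$. Comparing with the uniform measure on the centers and $s-1$ arbitrary points gives
$$z\,\mathbb E\,\mathsf{OPT}\le O_p(c_1^{p/2})+zs/n\le(\varrho^p-t)/2.\tag{2}$$

**One center is invisible.** Single out a center $v$. Condition on the public coins, the other centers, and the positions and values of their copies. Each marginal has $s$ free positions. A uniformly random one of them holds a copy of $v$, and the rest hold uniform points.

Let $P_v$ be the output law given $v$, and let $P_\emptyset$ be the output law when all free positions hold independent uniform points. With $\Delta$ as in Lemma 4.2, we claim
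$$\mathbb E_v\mathrm{TV}(P_v,P_\emptyset)\le k\Delta.\tag{3}$$
In the setting of that lemma, planting a copy of $v$ at a random position multiplies the law of $V$ by the likelihood ratio $Tg_V(v)$.

In a silo protocol, the probability of a board $\Pi$ is a product of $k$ factors, the $i$th depending only on $\Pi$ and the points of silo $i$. Given $v$, the silos are independent in both experiments. The likelihood ratio of the board is therefore $\prod_iTg_{i,\Pi}(v)$, where $g_{i,\Pi}$ is the function in Lemma 4.2 for the free positions of silo $i$. Since $(1-\prod_ia_i)_+\le\sum_i|1-a_i|$ for $a_i\ge0$, the lemma gives (3).

In a shuffle protocol, let hybrid $i$ plant copies only in the marginals after the $i$th. Let $V_i$ be the union of all messages except those from the free positions of these later marginals. It comes from at least $(n-s)k\ge nk/2$ individuals, so it is a $(1,\delta)$-DP function of the free points of marginal $i$. Given $v$, the omitted messages are independent of $V_i$ and have the same law in hybrids $i-1$ and $i$. By Lemma 4.2, consecutive hybrids have expected distance at most $\Delta$. This again gives (3).

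Take $\ell=c_2d$, with $c_2>0$ so small that $D\le n^{1/4}$. Then
$$k\Delta\le k\big(n^{-1/8}+e^{1-2c_2\rho d}\big)+2n^{-7/8}.\tag{4}$$

**The cost.** Put $\phi_\nu(x):=\min\{1,n\,\nu(B_x(\varrho))\}$. In any coupling, a data point $x$ sends at most a fraction $\phi_\nu(x)$ of its mass within distance $\varrho$. Hence
$$\mathrm{cost}(\nu)\ge\frac{\varrho^p}{nk}\sum_{i,j}\big(1-\phi_\nu(x_{ij})\big).$$
Let $x$ be a copy of $v$ in the data, and let $x'$ be a fresh copy. Exchanging them and using privacy gives $\mathbb E\phi_\nu(x)\le e\,\mathbb E\phi_\nu(x')+\delta$. Under $P_\emptyset$, the point $x'$ is uniform and independent of $\nu$. So (3) and Lemma B.3 give $\mathbb E\phi_\nu(x')\le1/n+k\Delta$. Therefore
$$\mathbb E\,\mathrm{cost}(\nu)\ge\varrho^p\big(1-s/n-\delta-e/n-ek\Delta\big).$$
By (2), accuracy forces $k\Delta=\Omega(1)$. By (4), $k=\Omega(\min\{n^{1/8},e^{2c_2\rho d}\})$, as claimed. ∎

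### C.3 Proof of Theorem 4.3

*(Part 1)* Restricting $\nu$ to the simplex over $\mathcal N$ loses at most $p\alpha$. By Kantorovich duality, $W_p^p(\mu_i,\cdot)$ has at every $\nu$ a subgradient of the form $g(y)=\min_j(\|x_{ij}-y\|^p-f_j)$. Its oscillation is at most $1$, so after a shift $g\in[0,1]^{\mathcal N}$.

Put $\Gamma=4M/\varepsilon$, and run $m=\lceil2\Gamma^2/\alpha^2\rceil$ steps of projected stochastic gradient descent. In each step the public coins choose $i\in[k]$ and $y\in\mathcal N$ uniformly. Silo $i$ computes $g$ at the current iterate and publishes a random sign with mean $\varepsilon g(y)/4$. This message is $\varepsilon$-DP. Multiplying it by $\Gamma\delta_y$ gives an unbiased subgradient of the cost, with Euclidean norm $\Gamma$. The averaged iterate has expected excess cost at most $\Gamma\sqrt{2/m}\le\alpha$.

If the public coins choose any silo twice, nobody speaks and we return $\delta_0$. So each silo sends at most one message. This event has probability at most $m^2/k$, which is at most $\alpha$ when $k\ge2^{Cd}$.

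*(Part 2)* Privacy follows from the Laplace mechanism, because $\Psi$ does not depend on the data.

By the mapping theorem for Poisson processes, the winning pair for $x$ has $w\sim\varphi_x$ and an independent $\mathrm{Exp}(1)$ score. Thus $\mathbb E\|\Psi(x)-x\|\le2\alpha$. By Lemmas B.1 and B.2, the measure $q:=\Psi_\sharp\bar\mu$ satisfies $\mathbb E\,\mathrm{cost}(q)\le z_p\mathsf{OPT}+2p\alpha$.

Next we show that $q$ is concentrated on few points. Put $s_0=(2z_p/z)^{1/p}$ and $K=\alpha^{-1}\exp(s_0^2d/\alpha^2)$. Let the *list* of $y$ consist of the pairs with $u/\varphi_y(w)\le K$. Its expected size is $K$. If $\|x-y\|\le s_0$, the winning pair for $x$ satisfies
$$\mathbb E\frac{u}{\varphi_y(w)}=\int\frac{\varphi_x^2}{\varphi_y}=e^{d\|x-y\|^2/\alpha^2}\le\alpha K.$$
So it is in the list of $y$ with probability at least $1-\alpha$.

By Lemma B.2, some marginal $\mu_{i_0}$ has cost at most $z_p\mathsf{OPT}$. The fraction of data points farther than $s_0$ from its support is then at most $z\,\mathsf{OPT}/2$. Let $S\subseteq\mathcal N$ be the image, after projection and rounding, of the lists of its $n$ atoms. Then
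$$\mathbb E|S|\le nK,\qquad\mathbb E\,q(\mathcal N\setminus S)\le z\,\mathsf{OPT}/2+\alpha.$$

Since $k\ge\log(2M/\alpha)$, Bernstein's inequality gives $\|\tilde q-q\|_\infty\le\lambda$ with probability at least $1-\alpha$. On this event, $0\le q-(\tilde q-\lambda)_+\le\min\{q,2\lambda\}$ coordinatewise. So the output satisfies $\mathrm{TV}(\nu,q)\le q(\mathcal N\setminus S)+2\lambda|S|$. Altogether,
$$\mathbb E\,\mathrm{cost}(\nu)\le(z_p+z/2)\mathsf{OPT}+(2p+2)\alpha+2\lambda nK.$$
The last term is $O(K\sqrt{d/k})$, which is at most $\alpha$ under the hypothesis on $k$. ∎

### C.4 Proofs of Theorem 5.1 and Theorem 5.3, part 1

**Step 1: constants.** For $0<\eta<1$ let
$$m_\eta:=\min_{0\le u\le1}\big((1-\eta)u^p+\eta(1-u)^p\big).$$
The ratio $2\eta(1-\eta)/m_\eta$ equals $2^{p-1}$ at $\eta=1/2$. It is always at least $2(1-\eta)$, because $m_\eta\le\eta$. As $z<z_p$, we can fix $\eta,\lambda,\beta\in(0,1)$, in this order, so that $\beta\lambda^{1-p}\le1-\beta$ and
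$$g_1:=2\beta\eta(1-\eta)(1-\lambda)^{p-1}>z\,g_0,\qquad g_0:=\beta m_\eta.$$
Let $\tau\le1/4$ be a small constant, chosen at the end. Constants in $O(\cdot)$ do not depend on $\tau$ unless it appears as a subscript, and $n$ is large in terms of $\tau$.

**Step 2: two priors.** A *weight* is a vector $\theta=(\theta_a,\theta_b)\ge0$, and $|\theta|:=\theta_a+\theta_b$. Put
$$\mathbf a=(1,0),\quad\mathbf b=(0,1),\quad\mathbf w=(1-\eta)\mathbf a+\eta\mathbf b,$$
$$Q_0=\delta_{\mathbf w},\qquad Q_1=(1-\eta)\delta_{\mathbf a}+\eta\delta_{\mathbf b}.$$
Take $R$ and $\sigma$ from Lemma 5.5, for the degree $r$ specified in Step 3. Let $\sigma_v$ be the image of $\sigma$ under $s\mapsto sv$, and put
$$\Sigma:=\sigma_{\mathbf w}-(1-\eta)\sigma_{\mathbf a}-\eta\sigma_{\mathbf b}.$$
The measure $\sigma$ annihilates $1$ and $s$. So the positive and negative parts $\Sigma^\pm$ have equal mass, and each satisfies $\int(1+|\theta|)\,d\Sigma^\pm\le\tau$. With a common normalizer $Z\le1+\tau$, define probability measures on $\{|\theta|\le R\}$ by
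$$P_0:=(Q_0+\Sigma^-)/Z,\qquad P_1:=(Q_1+\Sigma^+)/Z.$$
They satisfy $Z(P_0-P_1)=Q_0-Q_1-\Sigma$.

**Step 3: the instances.** We use $L$ pairs of sites $a_\ell,b_\ell\in B$ with $\|a_\ell-b_\ell\|=h$, and further sites called sinks. Every site outside a pair is at distance at least $4h$ from both sites of that pair.

Draw independent bits $\omega_\ell$ with mean $\beta$, and then independent weights $\theta_{i\ell}\sim P_{\omega_\ell}$. The measure $\pi_i$ puts masses $\theta_{i\ell}/\Lambda$ on $(a_\ell,b_\ell)$ and its remaining mass on the sinks. Marginal $i$ consists of $n$ independent samples from $\pi_i$.

*Instance H, for Theorem 5.1.* Put
$$h=1/100,\quad L=\lfloor\tau^2n\rfloor,\quad\Lambda=10L,\quad r=\lfloor c_1n^{1/3}\rfloor,$$
with $c_1$ small in terms of $\tau$. By volume, $B_0(1/4)$ contains $4^d\ge L+1$ points at mutual distance at least $6h$. Use one as the only sink and $L$ others as the $a_\ell$, with $b_\ell=a_\ell+he_1$.

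If $\sum_\ell|\theta_{i\ell}|>\Lambda$, let $\pi_i$ be the point mass at the sink. Since $|\theta|\le R$ and $\mathbb E|\theta|\le2$, a Chernoff bound gives
$$\Pr\Big[\sum_\ell|\theta_{i\ell}|>5L\Big]\le e^{(2(e-1)-5)L/R}\le e^{-L/R}=:\xi.$$
Here $L/R=\Omega_\tau(n^{1/3})$, and in particular $R\le5L$.

*Instance F, for Theorem 5.3.* Put
$$N=\lceil(40\sqrt n)^{1/d}\rceil,\quad L=N^d,\quad\Lambda=RL,\quad r=\lceil\log(nk)\rceil.$$
Divide a cube inscribed in $B$ into $L$ cells of side $10h$, so that $h\asymp n^{-1/(2d)}$. Place $a_\ell$, $b_\ell$ and a sink at offsets $-3he_1$, $-2he_1$ and $2he_1$ from the center of cell $\ell$. Give this sink mass $(R-|\theta_{i\ell}|)/\Lambda$, so that every cell has mass $1/L$. Put $\xi=0$, and note that $R=O_\tau(n^{1/10})$.

In both instances,
$$\Lambda\le n,\qquad R/\Lambda\le\tfrac1{40}\sqrt{r/n}.\tag{5}$$
The scale of the costs will be $H:=Lh^p/\Lambda$. It is a constant independent of $\tau$ in Instance H, and it equals $h^p/R$ in Instance F.

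**Step 4: one pair is invisible.** Fix $i$ and $\ell$. Condition on all weights except $\theta=\theta_{i\ell}$, and on the points of the other marginals. Outside an event of probability at most $\xi$, the measure $\pi_i$ is affine in $\theta$ throughout $\{|\theta|\le R\}$. The probability $A(\theta)$ of any output event is then a polynomial in $\theta$.

For $v\in\{\mathbf w,\mathbf a,\mathbf b\}$, apply part 2 of Lemma 5.4 to the segment from $0$ to $Rv$, with $\gamma=R/\Lambda$. This is permitted by (5). On $[0,R]$, the function $s\mapsto A(sv)$ is within $e^{-r}+n\delta$ of a polynomial of degree at most $r$. Their derivatives at $0$ differ by at most $2n^2\delta/\Lambda$. By Lemma 5.5,
$$\int A\,d\sigma_v=A(v)-A(0)-\langle\nabla A(0),v\rangle+O(e^{-r}+n^2\delta/\Lambda).$$
Combine these three identities with coefficients $1,-(1-\eta),-\eta$. The constant and gradient terms cancel, leaving
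$$\int A\,d(P_0-P_1)=O(e^{-r}+n^2\delta/\Lambda).$$
Thus switching the law of one weight from $P_0$ to $P_1$ changes the output law by $O(e^{-r}+\xi+n^2\delta/\Lambda)$ in total variation.

Let $\mathcal L_{o,\theta}$ be the output law given only that $\omega_\ell=o$ and $\theta_{i\ell}=\theta$. To pass from $\mathcal L_{0,\mathbf w}$ to $\mathcal L_{1,\mathbf a}$ or $\mathcal L_{1,\mathbf b}$, first switch the laws of the other $k-1$ weights of pair $\ell$, one at a time. Then change $\theta_{i\ell}$, using part 1 of Lemma 5.4 with $\gamma=1/\Lambda$. The total distance is
$$O\big(k(e^{-r}+\xi+n^2\delta/\Lambda)+\sqrt n/\Lambda\big).\tag{6}$$

In Instance H, suppose that $k\le\exp(cn^{1/3})$ and $\delta\le c/(nk)$. For $c$ small in terms of $\tau$, the bound (6) is at most $\tau$. In Instance F it is $O(1/n+1/\Lambda+1/R)$, which is also at most $\tau$. In both instances $\xi\le\tau$.

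**Step 5: the cost of the output.** Let $U_\ell$ be the open $2h$-neighborhood of $\{a_\ell,b_\ell\}$. These sets are disjoint. Let $\psi_\ell$ fix $U_\ell$ and send its complement to a new point $*$. On $U_\ell\cup\{*\}$ use the metric
$$\mathsf d(x,y)=\min\{\|x-y\|,h\},\qquad\mathsf d(x,*)=h.$$
For every site $x$ and every $y\in B$,
$$\sum_\ell\mathsf d(\psi_\ell x,\psi_\ell y)^p\le\|x-y\|^p.\tag{7}$$
Indeed, if both points lie in the same $U_\ell$, only one term is nonzero. Otherwise at most two terms are nonzero, each equals $h^p$, and a nonzero term implies $\|x-y\|\ge2h$.

Let $[\theta]$ put masses $\theta/\Lambda$ on $(a_\ell,b_\ell)$ and the rest on $*$. With $W_{p,\mathsf d}$ the Wasserstein distance for $\mathsf d$, define
$$G_\ell(\theta,\nu):=\min\big\{1,\ \Lambda h^{-p}\,W_{p,\mathsf d}^p([\theta],(\psi_\ell)_\sharp\nu)\big\}.$$
By (7), outside an event of probability at most $\xi$,
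$$W_p^p(\pi_i,\nu)\ge\frac{h^p}{\Lambda}\sum_\ell G_\ell(\theta_{i\ell},\nu).$$

The transport costs from $[\mathbf w]$ to $[\mathbf a]$ and to $[\mathbf b]$ are $\eta h^p/\Lambda$ and $(1-\eta)h^p/\Lambda$. The triangle inequality, which survives truncation, and (1) give
$$G_\ell(\mathbf a,\nu)\ge(1-\lambda)^{p-1}\eta-\lambda^{1-p}G_\ell(\mathbf w,\nu),$$
$$G_\ell(\mathbf b,\nu)\ge(1-\lambda)^{p-1}(1-\eta)-\lambda^{1-p}G_\ell(\mathbf w,\nu).$$
By the choice of $\beta$, every $\nu$ satisfies
$$(1-\beta)G_\ell(\mathbf w,\nu)+\beta(1-\eta)G_\ell(\mathbf a,\nu)+\beta\eta\,G_\ell(\mathbf b,\nu)\ge g_1.$$

The pair $(\omega_\ell,\theta_{i\ell})$ takes the values $(0,\mathbf w)$, $(1,\mathbf a)$ and $(1,\mathbf b)$ with probabilities at least these three coefficients divided by $Z$. By Step 4, each of the three conditional output laws is within $\tau$ of $\mathcal L_{0,\mathbf w}$. Hence $\mathbb E\,G_\ell(\theta_{i\ell},\nu)\ge(g_1-\tau)/Z$, and for every $i$,
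$$\mathbb E\,W_p^p(\pi_i,\nu)\ge H(g_1-3\tau).\tag{8}$$

**Step 6: the optimum.** Couple $\theta_{i\ell}$ with $\theta^\circ_{i\ell}\sim Q_{\omega_\ell}$ so that they agree on the component $Q_{\omega_\ell}/Z$ of the prior. Then $\mathbb E\|\theta_{i\ell}-\theta^\circ_{i\ell}\|_1\le\tau$. Build $\pi_i^\circ$ from the weights $\theta^\circ_{i\ell}$. In Instance H all distances are $O(h)$, and in Instance F the discrepancy can be moved within cells. In both cases,
$$\mathbb E\,W_p^p(\pi_i,\pi_i^\circ)=O(H\tau).\tag{9}$$

All the $\pi_i^\circ$ agree on the sinks and on the pairs with $\omega_\ell=0$. Let $\nu^\circ$ agree with them there. For each other pair, let $\nu^\circ$ put mass $1/\Lambda$ at the point of the segment $[a_\ell,b_\ell]$ that attains $m_\eta$. Then
$$\mathbb E\,W_p^p(\pi_i^\circ,\nu^\circ)\le Hg_0.\tag{10}$$
In Instance H, rounding the masses of $\nu^\circ$ to multiples of $1/n$ adds only $O(L/n)=O(\tau^2)$. This justifies the remark at the end of Section 3.

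**Step 7: sampling.** We claim that
$$\mathbb E\,W_p^p(\mu_i,\pi_i)=O(H\tau).\tag{11}$$
There are at most $3L$ sites, so $\mathbb E\,\mathrm{TV}(\mu_i,\pi_i)\le\sqrt{L/n}$. This proves (11) for Instance H.

For Instance F we must also keep the moves short. Let $D$ be the function on $[N]^d$ that gives each cell's mass under $\mu_i$, minus $1/L$. Let $E_m$ average over the first $m$ coordinates. Then
$$D=\sum_{m=1}^d(E_{m-1}-E_m)D,$$
and the $m$th term sums to zero along each grid line in direction $m$. Its partial sums along these lines define flows between adjacent cells. Together, these flows have net outflow $D$.

The flow on one edge is $\sum_yf(y)D(y)$, where $f=(E_{m-1}-E_m)\mathbf 1_S$ and $|S|\le N$. It is a centered average of $n$ independent evaluations of $f$ at uniform cells. We have $|f|\le1$, and $\mathbb Ef^2\le N/L$ because $E_{m-1}-E_m$ is an orthogonal projection. Since $d\ge2$, we have $NL=O(n^{3/4})$. By Bernstein's inequality, all flows are at most $n^{-1/9}/L$ in absolute value, except with probability $\exp(-\Omega(n^{1/36}))$.

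On this event every cell holds more mass than it must send. Executing the flows moves mass $O(n^{-1/9})$ a distance $O(h)$ and leaves mass $1/L$ in every cell. The remaining discrepancy from $\pi_i$ has expected mass $O(n^{-1/9}+\sqrt{L/n})$ and can be moved within cells. Thus $\mathbb E\,W_p^p(\mu_i,\pi_i)=O(h^pn^{-1/9})$. This is $o(H)$ because $R=O_\tau(n^{1/10})$, which proves (11).

**Step 8: conclusion.** By (8)–(11) and the triangle and Minkowski inequalities,
$$(\mathbb E\,\mathrm{cost}(\nu))^{1/p}\ge H^{1/p}\big(g_1^{1/p}-O(\tau^{1/p})\big),$$
$$(\mathbb E\,\mathsf{OPT})^{1/p}\le H^{1/p}\big(g_0^{1/p}+O(\tau^{1/p})\big).$$
For a sufficiently small constant $\tau$, accuracy therefore forces $t\ge H(g_1-zg_0)/2$.

In Instance H this proves Theorem 5.1 with $t_0=H(g_1-zg_0)/3$. In Instance F we have $H\asymp n^{-p/(2d)}/\log^2(nk)$, which proves part 1 of Theorem 5.3. ∎

### C.5 Proofs of Theorem 5.2 and Theorem 5.3, part 2

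*(Theorem 5.2)* Round all points to $\mathcal N$, which changes every cost by at most $p\alpha$. Each individual reports her rounded point with probability $\lambda=\varepsilon/(2M)$, and otherwise reports a uniform point of $\mathcal N$. This is $\varepsilon$-DP.

From her report $y$, form the signed measure
$$S_{ij}=\big(\delta_y-(1-\lambda)\,\mathrm{Unif}(\mathcal N)\big)/\lambda.$$
Its mean is the point mass at her rounded point, and its $\ell_1$ norm is at most $\Gamma=4M/\varepsilon$. An average of $m$ such measures has expected $\ell_1$ error at most $\Gamma\sqrt{M/m}$. Passing to the nearest probability measure in $\ell_1$ at most doubles the error. Put $n_0=\lceil M\Gamma^2/\alpha^2\rceil=2^{O(d)}$.

If $k\ge n_0$, average all the $S_{ij}$ and return the nearest probability measure. By Lemmas B.1 and B.2, this is $(z_p,O_p(\alpha))$-accurate.

For ratio $1$ there are two cases. If $n\ge n_0$, estimate each marginal in this way and return a barycenter of the estimates. By Lemma B.1, the expected excess cost is $O_p(\alpha)$.

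If $n<n_0$, let $P$ be the empirical law of the $k$ rounded tuples $(x_{ij})_j\in\mathcal N^n$. By independence,
$$\hat P=\frac1k\sum_iS_{i1}\otimes\dots\otimes S_{in}$$
is unbiased for $P$, and $\mathbb E\|\hat P-P\|_1\le\Gamma^n\sqrt{M^n/k}$. This is at most $\alpha$ once $k\ge(M\Gamma^2)^{n_0}/\alpha^2=2^{2^{O(d)}}$. For every $\nu$, the rounded cost is the integral of a $[0,1]$-valued function against $P$. Minimizing the same integral against $\hat P$ therefore gives expected excess cost $O_p(\alpha)$.

*(Theorem 5.3, part 2)* Choose $J$ with $2^{Jd}\asymp\sqrt n$. Each individual publishes the indicator of her point for every cube in $\mathcal Q_1,\dots,\mathcal Q_J$, adding independent Laplace noise of scale $2J/\varepsilon$. This is $\varepsilon$-DP. Averaging within marginal $i$ estimates each $\mu_i(Q)$ with expected error $O(J/\sqrt n)$.

Choose $\hat\mu_i\in\mathcal P(B)$ closest to these estimates in the weighted $\ell_1$ norm of Lemma B.5. Since $p\le d$,
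$$\mathbb E\,W_p^p(\mu_i,\hat\mu_i)\lesssim2^{-Jp}+\sum_{j\le J}2^{j(d-p)}\frac J{\sqrt n}\lesssim n^{-p/(2d)}\log^2n.$$
A barycenter $\nu$ of the $\hat\mu_i$ satisfies
$$\mathrm{cost}(\nu)^{1/p}\le\mathsf{OPT}^{1/p}+2\Big(\frac1k\sum_iW_p^p(\mu_i,\hat\mu_i)\Big)^{1/p},$$
and (1) gives the claim for $z>1$.

For $z>z_p$, apply the same estimator to all $nk$ points and return its estimate $\nu$ of $\bar\mu$. By Lemma B.2, $\mathrm{cost}(\nu)^{1/p}\le(z_p\mathsf{OPT})^{1/p}+W_p(\bar\mu,\nu)$, and (1) applies again. ∎
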